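# Which observables give trap-free variational landscapes for all input states?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully expressive variational quantum algorithm with a linear objective maximizes $F(U)=\sum_m\omega_m\mathrm{Tr}[U\rho_mU^\dagger O_m]$ over the unitary group $\mathcal U(D)$. Ge, Cheng, Zhang and Wu showed that $F$ can have false traps, that is, local maxima that are not global. They also noted that it has none, whatever the states, when the $O_m$ form a two-outcome measurement. We determine exactly how far this guarantee extends. For $D\ge3$, a set of observables is trap-free for all mixed input states if and only if $O_m=a_m\mathbb I+b_mH$ for a single observable $H$. For $D=2$ every set is trap-free. In all remaining cases we construct traps for a nonempty open set of states. We also give lower bounds on their number and depth. Suppose that observables not of the above form act on a $d$-dimensional subsystem and leave an $n$-dimensional register unmeasured. Then some states produce at least $2^{\lfloor n/3\rfloor}-1$ separated traps. For $d\ge3$, some states produce a trap that loses at least a fraction $c_d>0$ of the range of $F$, where $c_d$ depends on $d$ alone.

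## I. Introduction

Variational quantum algorithms train a parameterized circuit with a classical optimizer [1]. Such optimizers use local information, so their success depends on the landscape of the objective. When the circuit can realize every unitary, many tasks reduce to maximizing

$$
F(U)=\sum_{m=1}^M\omega_m\mathrm{Tr}[U\rho_mU^\dagger O_m],\qquad U\in\mathcal U(D),\tag{1}
$$

with weights $\omega_m>0$, density matrices $\rho_m$ and Hermitian observables $O_m$. A local maximum that is not global is called a *false trap* (FT).

For $M=1$ there are no FTs [2–4]. Ge, Cheng, Zhang and Wu [5] showed that this fails for several terms, by analyzing the points that are critical for every term at once. They conjectured that FTs are absent when both the states and the observables are perfectly distinguishable. They also gave a guarantee that needs no knowledge of the states: there are no FTs if the $O_m$ form a two-outcome measurement [5, Corollary 1]. Guarantees of this second kind are useful because a designer chooses the readout, while the states come from the data. Which other observables have such a guarantee?

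Earlier work does not settle this question. The examples of [5] rule out particular commuting measurements, and suboptimal local maxima have been observed numerically for related quadratic problems on Stiefel manifolds [6]. The many local minima found in [7,8] belong to underparameterized or shallow circuits. The closest geometric results concern taut representations, on all of whose orbits generic distance functions have the fewest critical points that topology allows. Gorodski and Thorbergsson [9] and Gorodski [10] showed that a sum of two adjoint representations of $SU(D)$, $D\ge3$, is not taut. This says that *some* orbit of pairs of observables is not taut. It leaves open the highly symmetric readouts used in practice, such as two Pauli operators on one output qubit.

In this work we answer the question for every set of observables. Theorem 1 shows that there are only two ways to be trap-free for all states: the whole system is one qubit, or all the observables are affine functions of a single one. Thus, for $D\ge3$, Corollary 1 of [5] extends to classical post-processings of two-outcome measurements and to no other measurement.

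We then quantify the failure. For every other readout on a fixed subsystem, Theorem 2 gives states for which the number of FTs is doubly exponential in the number of unmeasured qubits. Theorem 3 gives states with an FT whose relative depth does not shrink as such qubits are added. The proofs combine explicit examples with a reduction in dimension, which adapts Kuiper's method of top-sets [11,12].

Section II fixes the definitions, and Sec. III develops the reduction. Section IV gives the examples and the main theorems. Sections V and VI contain a discussion and the conclusion. The longer proofs are in the appendices.

## II. Preliminaries

### A. Landscapes and trapping regions

The weights in (1) are fixed throughout. We treat maximization, since minimization follows by changing the signs of the $O_m$.

**Definition 1.** A *trapping region* of $F$ is a nonempty open set $\Omega\subset\mathcal U(D)$ such that

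$$
\max_{\partial\Omega}F<\max_{\overline\Omega}F<\max_{\mathcal U(D)}F.\tag{2}
$$

The *depth* of an FT $U$ is $(\max F-F(U))/(\max F-\min F)$.

A trapping region contains an FT. The gradient ascent flow never leaves $\Omega$ if it starts at a point of $\Omega$ where $F>\max_{\partial\Omega}F$. Moreover, (2) survives uniformly small perturbations of $F$. We count FTs by counting disjoint trapping regions.

If an ansatz $\boldsymbol\theta\mapsto U(\boldsymbol\theta)$ is continuous and onto $\mathcal U(D)$, every preimage of an FT is an FT in parameter space. Our constructions therefore apply to every such ansatz.

**Definition 2.** Put

$$
\mathcal V=\mathrm{span}_{\mathbb R}\{\mathbb I,O_1,\dots,O_M\},\qquad M_{\rm eff}=\dim\mathcal V-1.
$$

The observables are *universally trap-free* if (1) has no FT for any choice of states.

### B. The orbit of the observables

Give tuples of Hermitian matrices the Hilbert–Schmidt inner product, and set

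$$
\xi(U)=(U^\dagger O_1U,\dots,U^\dagger O_MU),\qquad X(\mathcal V)=\xi(\mathcal U(D)).
$$

The orbit $X(\mathcal V)$ is a compact submanifold of a sphere, and $\xi$ is an open map onto it. Any other tuple drawn from $\mathcal V$ has an orbit that is an affine image of $X(\mathcal V)$.

Let $\mathcal Z$ be the group of unitaries commuting with $\mathcal V$. The fibres of $\xi$ are the cosets $\mathcal ZU$. They are connected, because each $Z\in\mathcal Z$ equals $e^{iA}$ for a Hermitian function $A$ of $Z$.

Call a function of $U$ *admissible* if it is an affine function of $\xi(U)$. Such a function has the form

$$
G(U)=\text{const}+\sum_m\mathrm{Tr}[U\varrho_mU^\dagger O_m]
$$

with traceless Hermitian $\varrho_m$. For small $\delta>0$, the matrices

$$
\rho_m=\mathbb I/D+\delta\varrho_m/\omega_m\tag{3}
$$

are states, and they give $F=\text{const}+\delta G$. Hence every admissible function is realized by (1), with the same FTs, trapping regions and depths.

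## III. Reduction to Smaller Systems

### A. Peaks of affine functions

Let $X$ be a nonempty compact subset of a Euclidean space. A *peak* of an affine function $g$ on $X$ is a nonempty compact set $K\subset X$ on which $g$ is constant, such that $g$ is strictly smaller at all other points of some neighborhood of $K$ in $X$. Let $\nu(X)\ge1$ be the supremum of the number of pairwise disjoint peaks of one affine function.

**Lemma 1.**

(a) If $Y$ is an affine image of $X$, then $\nu(X)\ge\nu(Y)$.

(b) If $T$ is the set of maximizers of an affine function on $X$, then $\nu(X)\ge\nu(T)$.

(c) $\nu(X\times Y)\ge\nu(X)\nu(Y)$.

By (a), $\nu(\mathcal V):=\nu(X(\mathcal V))$ depends only on $\mathcal V$, and it cannot increase on passing to a subspace containing $\mathbb I$.

**Lemma 2.** If $\nu(\mathcal V)\ge\ell\ge2$, then (1) has $\ell-1$ disjoint trapping regions for a nonempty open set of tuples of states.

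Both lemmas are proved in Appendix A. We also use the following criterion. Suppose the global maximizers in $\mathcal U(D)$ of an admissible function form $\ell$ disjoint nonempty compact sets. The fibres of $\xi$ are connected, so the images of these sets are disjoint peaks, and $\nu(\mathcal V)\ge\ell$.

### B. Compressions

For a subspace $E\subset\mathbb C^D$ with projector $P_E$, let $\mathcal V_E$ be the space of compressions $P_EOP_E$, $O\in\mathcal V$, regarded as operators on $E$.

**Lemma 3.** Let $H\in\mathcal V$.

(a) If $E$ is the sum of the eigenspaces of $H$ above a spectral gap, then $\nu(\mathcal V)\ge\nu(\mathcal V_E)\,\nu(\mathcal V_{E^\perp})$.

(b) If $\mathcal Z$ acts transitively on the unit vectors of the lowest eigenspace of $H$, and $v$ is one of them, then $\nu(\mathcal V)\ge\nu(\mathcal V_{v^\perp})$.

*Proof.* (a) Among projectors $Q$ of rank $\dim E$, the quantity $\mathrm{Tr}[QH]$ is maximal only at $Q=P_E$. So the maximizers of $\mathrm{Tr}[UP_EU^\dagger H]$ are the block-diagonal unitaries. Keeping the two diagonal blocks of $\xi(U)$ maps the corresponding subset of $X(\mathcal V)$ onto $X(\mathcal V_E)\times X(\mathcal V_{E^\perp})$. Now apply Lemma 1.

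(b) The function $-\langle v|U^\dagger HU|v\rangle$ is maximal exactly when $Uv$ lies in the lowest eigenspace. By transitivity, this means $U=Z(1\oplus W)$ with $Z\in\mathcal Z$ and $W$ unitary on $v^\perp$. Then $\xi(U)=\xi(1\oplus W)$, and compression to $v^\perp$ maps these points onto $X(\mathcal V_{v^\perp})$. Lemma 1 applies again. ∎

A compression can lower $M_{\rm eff}$, so it must be chosen with care. Let $\mathcal V$ be three-dimensional and noncommutative. Choose $H\in\mathcal V$ with the largest possible number $k$ of distinct eigenvalues $h_1<\dots<h_k$, and call the eigenspaces $E_1,\dots,E_k$. Complete $\mathbb I,H$ to a basis with an operator $B$, and write $B_{ij}=P_{E_i}BP_{E_j}$.

**Lemma 4.** Each $B_{ii}$ is a scalar $b_i$ on $E_i$, and one of the following holds.

(i) $B_{ij}\ne0$ for some $i<j$ with $(i,j)\ne(1,k)$. Then the compression to $E_1^\perp$ or to $E_k^\perp$ is noncommutative.

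(ii) In a suitable orthonormal basis,

$$
H=(H_0\otimes\mathbb I_p)\oplus H',\qquad B=(B_0\otimes\mathbb I_p)\oplus B',\tag{4}
$$

where $p\ge1$, $H_0=\mathrm{diag}(h_1,h_k)$, and $B_0=\begin{pmatrix}b_1&s\\s&b_k\end{pmatrix}$ with $s>0$. The matrices $H',B'$ are diagonal, with joint eigenvalues $(h_i,b_i)$ for $1<i<k$.

*Proof.* For small $t$, the eigenvalues of $H+tB$ form $k$ clusters. By the maximality of $k$, each cluster is a single eigenvalue. To first order, the $i$th cluster is $h_i+t\,\mathrm{spec}(B_{ii})$ [13], so $B_{ii}$ is scalar.

If (i) fails, then $B_{1k}$ and its adjoint are the only nonzero off-diagonal blocks. The singular value decomposition of $B_{1k}$ splits $E_1\oplus E_k$ into two-dimensional blocks with couplings $s>0$, and possibly uncoupled vectors, for which we put $s=0$. For small $t\ne0$, the eigenvalue near $h_1$ is strictly decreasing in $s$, and the one near $h_k$ is strictly increasing. Hence all couplings are equal, which gives (4). ∎

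In case (ii), let $u(t)$ and $w(t)$ be the upper and lower unit eigenvectors of $H_0+tB_0$, and put

$$
y(t)=\big(\langle u(t)|H_0|u(t)\rangle,\ \langle u(t)|B_0|u(t)\rangle\big).\tag{5}
$$

The upper eigenvalue $\lambda(t)$ satisfies $\lambda''>0$, because $s>0$ and $h_1\ne h_k$. Since $y=(\lambda-t\lambda',\lambda')$, we have $y'=\lambda''\cdot(-t,1)$. Thus, for $t>0$, the first coordinate of $y(t)$ is strictly decreasing, and no three of the points $y(t)$ are collinear.

## IV. Landscapes with Fixed Observables

### A. Three families of examples

The reduction will always end in one of the following families.

**Lemma 5 (commuting observables).** If $\mathcal V$ is three-dimensional and commutative, then $\nu(\mathcal V\otimes\mathbb I_n)\ge2^n$ for every $n\ge1$.

**Lemma 6 (observables on two levels).** If $D\ge3$ and $\mathcal V$ contains $o_1\oplus0$ and $o_2\oplus0$, where $o_1,o_2$ are noncommuting $2\times2$ matrices, then $\nu(\mathcal V)\ge2$.

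**Lemma 7 (qutrits).** If $D=3$ and $\dim\mathcal V=3$, then $\nu(\mathcal V)\ge2$.

The constructions are given in Appendices B, C and D.

### B. Necessary and sufficient condition for universal trap-freeness

**Theorem 1.** The observables $O_1,\dots,O_M$ on $\mathbb C^D$ are universally trap-free if and only if $D\le2$ or $M_{\rm eff}\le1$. In every other case, (1) has a trapping region for a nonempty open set of tuples of states.

*Proof. Sufficiency.* Both cases are known. If $M_{\rm eff}\le1$, then $F=\text{const}+\mathrm{Tr}[U\varrho U^\dagger H]$ for Hermitian $\varrho$ and $H$, and every local maximum of such a function is global [2,4]. If $D=2$, write $U$ as a phase times a unit quaternion, as in [14]. Then $F$ is a quadratic form on $S^3$, whose local maxima are its top eigenvectors.

*Necessity.* By Lemma 2, it suffices to prove $\nu(\mathcal V)\ge2$ when $\dim\mathcal V=3$ and $D\ge3$. We use induction on $D$, starting from Lemma 7. Let $D\ge4$. By Lemma 5 we may assume that $\mathcal V$ is noncommutative, so Lemma 4 applies. Note that a noncommutative compression of $\mathcal V$ is again three-dimensional.

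In case (i), replace $H$ by $-H$ if necessary, so that $\mathcal V_{E_1^\perp}$ is noncommutative. If $\dim E_1^\perp\ge3$, then Lemma 3(a) and induction finish the proof. Otherwise $k=3$, $\dim E_2=\dim E_3=1$ and $\dim E_1\ge2$. There are two possibilities.

- If $B_{12}\ne0$, then $\mathcal V_{E_3^\perp}$ is noncommutative and acts in dimension $D-1\ge3$. Induction applies.
- If $B_{12}=0$, choose a nonzero $v\in E_1$ with $B_{31}v=0$. Then $Bv=b_1v$, so the lowest cluster of $H+tB$ is the single eigenvalue $h_1+tb_1$. The matrix $H+tB-(h_1+tb_1)\mathbb I$ is therefore positive semidefinite. Its $E_1$ diagonal block vanishes, so it annihilates $E_1$. Hence $H-h_1\mathbb I$ and $B-b_1\mathbb I$ are supported on two levels, and Lemma 6 applies.

In case (ii), there are three possibilities.

- If $p\ge2$, the unitaries $(\mathbb I_2\otimes W)\oplus\mathbb I$ act transitively on the unit vectors of $E_1$. Lemma 3(b) removes one such vector. A copy of $(H_0,B_0)$ survives as a direct summand, so induction applies.
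- If $p=1$ and $k=3$, then $H'$ and $B'$ are scalars. Subtracting them puts us in Lemma 6.
- If $p=1$ and $k\ge4$, choose a small $t>0$ for which $y(t)$ is off the line through $(h_2,b_2)$ and $(h_3,b_3)$. Use Lemma 3(a) to remove the lowest eigenvector $w(t)$ of $H+tB$. The compression is commutative and has these three noncollinear joint eigenvalues, so Lemma 5 applies. ∎

**Corollary 1.** For $D\ge3$, a positive operator-valued measure $\{O_m\}$ is universally trap-free if and only if it is a classical post-processing of a two-outcome measurement.

*Proof.* Such a post-processing has $M_{\rm eff}\le1$. Conversely, if $M_{\rm eff}\le1$, write $O_m=p_mH+q_m(\mathbb I-H)$, where $H$ has extreme eigenvalues $0$ and $1$. Evaluating on the extreme eigenvectors shows that $(p_m)$ and $(q_m)$ are probability vectors. ∎

The substitution $U\mapsto U^\dagger$ exchanges states and observables, which gives the dual statement.

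**Corollary 2.** Let $D\ge3$, and fix states with $\dim\mathrm{span}_{\mathbb R}\{\mathbb I,\rho_1,\dots,\rho_M\}\ge3$. Then (1) has an FT for a nonempty open set of tuples of observables. This covers any two distinct pure states, and any three or more perfectly distinguishable states.

### C. The number of false traps

A readout often acts on a small part of the system:

$$
O_m=o_m\otimes\mathbb I_n\quad\text{on }\mathbb C^d\otimes\mathbb C^n.\tag{6}
$$

The unitary and the states still act on the whole space.

**Theorem 2.** Let the observables (6) have $M_{\rm eff}\ge2$. For a nonempty open set of tuples of states, (1) has at least $2^{\lfloor n/3\rfloor}-1$ disjoint trapping regions. If $\mathcal V$ contains commuting operators $H,B$ with $\mathbb I,H,B$ linearly independent, the bound improves to $2^n-1$.

The proof is in Appendix E. As an example, measure $\sigma_x$ and $\sigma_z$ on one of $q$ qubits. For $q=1$ there is never an FT. Theorem 1 gives FTs already for $q=2$, and Theorem 2 gives at least $2^{\lfloor2^{q-1}/3\rfloor}-1$ of them in general.

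Generic observables behave in the same way. For almost every pair, $O_1$ has simple spectrum and $O_2$ has nonzero matrix elements between consecutive eigenvectors of $O_1$. Splitting these eigenvectors into consecutive triples, Lemmas 3(a) and 7 give $\nu(\mathcal V)\ge2^{\lfloor D/3\rfloor}$.

### D. The depth of false traps

**Theorem 3.** Let the observables (6) have $M_{\rm eff}\ge2$.

(a) For each $d\ge3$ there is a constant $c_d>0$, independent of $n$, $M$ and the observables, such that some states give an FT of depth at least $c_d$.

(b) If $\mathcal V$ contains commuting operators $H,B$ with $\mathbb I,H,B$ linearly independent, then for every $c<1/2$ some states give an FT of depth at least $c$.

The proof is in Appendix F. Part (a) also covers $d=2$ with $n$ even, since one unmeasured qubit can be absorbed into the first factor.

## V. Discussions

Ge et al. [5] suggest avoiding FTs through the design of encodings and measurements. For $D\ge3$, Theorem 1 and Corollary 2 show that a design of one side cannot work for every choice of the other, unless it reduces the objective to a single term. Any further guarantee must restrict both sides, as their conjecture does.

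The existence and counting results extend to the nonlinear objectives $\sum_mf_m(\mathrm{Tr}[U\rho_mU^\dagger O_m])$ of [5]. It is enough that each $f_m$ be continuous and have a nonzero derivative at $\mathrm{Tr}[O_m]/D$. Using that derivative as $\omega_m$ in (3) gives $\text{const}+\delta G+o(\delta)$ uniformly in $U$, so trapping regions persist.

Theorem 1 also has a matrix form. For a complex $D\times D$ matrix $C$ with $D\ge3$, the function $\|U^\dagger CU-Y\|_2$ is free of nonglobal local minima for every $Y$ exactly when $C=\alpha\mathbb I+\beta H$, with $H$ Hermitian and $\alpha,\beta\in\mathbb C$. To see this, take the Hermitian real and imaginary parts of $C$ as the observables.

Our lower bounds are worst-case statements. The states are mixed and chosen for the given observables, and Theorems 2 and 3 use different states. We do not estimate the probability of being trapped for typical data.

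## VI. Conclusion

We have classified the observables for which the linear objective (1) is trap-free on $\mathcal U(D)$ for all states. Beyond a single qubit, the single-term theorem accounts for all of them. Every other readout on a fixed subsystem admits a number of FTs that is exponential in the dimension of the unmeasured register. It remains open whether $c_d$ can be chosen independent of $d$, and what the classification becomes when the circuit generates a proper subgroup of $\mathcal U(D)$.

## Appendix A: Proofs of Lemmas 1 and 2

For disjoint compact sets $K_j\subset X$ and $r>0$, write

$$
N_j=\{\xi\in X:\mathrm{dist}(\xi,K_j)\le r\},\qquad S_j=\{\xi\in X:\mathrm{dist}(\xi,K_j)=r\}.
$$

We always take $r$ small enough that the $N_j$ are disjoint.

*Proof of Lemma 1.* Preimages of peaks under an affine surjection are peaks, which gives (a). Products of peaks of $g_1$ and $g_2$ are peaks of $g_1+g_2$, which gives (c).

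For (b), let $f\le0$ be affine on $X$ with zero set $T$, and let $K_1,\dots,K_\ell$ be disjoint peaks of $g|_T$. For small $r$ we have $g<g(K_j)$ on $T\cap S_j$. As $L\to\infty$, the compact sets $S_j\cap\{g+Lf\ge g(K_j)\}$ decrease and have empty intersection. They are therefore empty for large $L$. Since $g+Lf=g(K_j)$ on $K_j$, the maximizers of $g+Lf$ in $N_j$ avoid $S_j$. They form a peak on $X$, one for each $j$. ∎

*Proof of Lemma 2.* Let $g$ have $\ell$ disjoint peaks on $X(\mathcal V)$, and let $\xi_*$ be a global maximizer. Keep $\ell-1$ peaks $K_j$ that do not contain $\xi_*$. Choose $r$ so that $\xi_*\notin N_j$ and $g<g(K_j)$ on $S_j$.

The orbit lies on a sphere, so $g_\eta=g-\eta\|\xi-\xi_*\|^2$ is affine on it. For small $\eta>0$,

$$
\max_{S_j}g_\eta<\max_{N_j}g_\eta<g_\eta(\xi_*).
$$

Hence the preimages in $\mathcal U(D)$ of the sets $N_j\setminus S_j$ are disjoint trapping regions. Realize $g_\eta$ by (3). The inequalities (2) persist for all nearby states. ∎

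## Appendix B: Proof of Lemma 5

*Reduction to three projectors.* Write $\mathcal V=\mathrm{span}\{\mathbb I,H,B\}$. The joint eigenvalues of $(H,B)$ form a finite noncollinear set $Y\subset\mathbb R^2$. After tensoring with $\mathbb I_n$, each has multiplicity at least $n$. The joint eigenspace of a vertex of the convex hull of $Y$ is the lowest eigenspace of some element, and $\mathcal Z$ acts transitively on its unit vectors. So Lemma 3(b) lets us lower the multiplicity of any vertex, down to zero if we wish.

If $|Y|\ge4$, some vertex can be deleted without making $Y$ collinear. Indeed, if two different deletions each left a collinear set, the two lines would share two points, and $Y$ itself would be collinear. We may thus reduce to three points, each of multiplicity $n$. The resulting space is spanned by mutually orthogonal rank-$n$ projectors $\Pi_m$, $m\in\mathbb Z_3$, on $\mathbb C^{3n}$.

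*Construction.* Let $e_{l,m}$, with $1\le l\le n$ and $m\in\mathbb Z_3$, be an orthonormal basis. Put $t_l=l+1$ and

$$
(c_l,p_l,q_l)=\frac{\big(-t_l,\ t_l(1+t_l),\ 1+t_l\big)}{1+t_l+t_l^2},\qquad
f_{l,m}=c_le_{l,m}+p_le_{l,m-1}+q_le_{l,m+1}.
$$

We have $c_l^2+p_l^2+q_l^2=1$ and $c_lp_l+p_lq_l+q_lc_l=0$. Hence the $f_{l,m}$ form a second orthonormal basis.

Let $R_m:\mathbb C^{2n}\to\mathbb C^{3n}$ be the injective map with columns $e_{1,m},f_{1,m},\dots,e_{n,m},f_{n,m}$, and let $P_m$ project onto its range. Then

$$
R_m^\dagger R_{m+1}=\Gamma:=\bigoplus_l\begin{pmatrix}0&p_l\\q_l&0\end{pmatrix}.
$$

Consider

$$
G(U)=\sum_m\mathrm{Tr}[UP_mU^\dagger\Pi_m]\le3n.
$$

Equality holds exactly when each $U^\dagger\Pi_mU$ has range $R_mW_m$ for an $n$-dimensional subspace $W_m\subset\mathbb C^{2n}$. At least $2^n$ points of the orbit attain equality: for each $l$, use either all three $e_{l,m}$ or all three $f_{l,m}$.

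At any point of equality, the spaces $R_mW_m$ are mutually orthogonal. Since $\Gamma$ is invertible, counting dimensions gives

$$
\Gamma W_{m+1}=W_m^\perp=\Gamma^{\top}W_{m-1}.
$$

Thus $W_{m+2}=\Delta W_m$, where $\Delta=\Gamma^{-1}\Gamma^\top=\bigoplus_l\mathrm{diag}(t_l,t_l^{-1})$. It follows that each $W_m$ is invariant under $\Delta^3$. This matrix has simple spectrum, so it has finitely many invariant subspaces. The set of maximizers in the orbit is therefore finite, and each of its points is a peak. ∎

## Appendix C: Proof of Lemma 6

The span of $o_1,o_2$ contains a nonzero traceless matrix, which we may take to be $\sigma_x$. A second element, orthogonal to $\sigma_x$, is not scalar and can be diagonalized by a unitary commuting with $\sigma_x$. After rescaling it and possibly swapping the two levels, we may assume

$$
o_1=\mathrm{diag}(1,\kappa),\qquad o_2=\sigma_x,\qquad-1\le\kappa<1.
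$$

Put $\psi=U^\dagger e_1$ and $\phi=U^\dagger e_2$. These range over all orthonormal pairs. For any Hermitian $A$ and $C$, the function

$$
\langle\psi|A|\psi\rangle+\kappa\langle\phi|A|\phi\rangle+2\,\mathrm{Re}\langle\psi|C|\phi\rangle+\|\phi\|^2\tag{7}
$$

is admissible, because its last term equals $1$.

Choose $\mu>1$ with $\kappa\mu^2<1$, and set

$$
\alpha=(\mu,\mu^{-1})/\sqrt2,\qquad\beta=(\mu^{-1},\mu)/\sqrt2.
$$

Then $\alpha\cdot\beta=1$, $\tau:=|\alpha|^2=|\beta|^2>1$, and $\alpha_j-\kappa\beta_j>0$. Define

$$
\Phi=\sum_{j=1}^2\frac{\beta_j|\psi_j-\alpha_j\phi_3|^2+\alpha_j|\phi_j-\beta_j\psi_3|^2}{\alpha_j-\kappa\beta_j}+\sum_{j>3}\frac{|\psi_j|^2+|\phi_j|^2}{1-\kappa}\ \ge0.
$$

For every $j$, the coefficient of $|\phi_j|^2$ minus $\kappa$ times that of $|\psi_j|^2$ equals $1$. For $j=3$ this uses $\alpha\cdot\beta=1$. The cross terms equal $2\,\mathrm{Re}\langle\psi|C|\phi\rangle$, where the only nonzero entries of $C$ are

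$$
C_{j3}=C_{3j}=-\frac{\alpha_j\beta_j}{\alpha_j-\kappa\beta_j},\qquad j=1,2.
$$

So $\Phi$ has the form (7).

Now $\Phi=0$ exactly when

$$
\psi=(\alpha_1\phi_3,\alpha_2\phi_3,\psi_3,0,\dots),\qquad\phi=(\beta_1\psi_3,\beta_2\psi_3,\phi_3,0,\dots).
$$

Normalization reads $\tau|\phi_3|^2+|\psi_3|^2=\tau|\psi_3|^2+|\phi_3|^2=1$, so $|\psi_3|^2=|\phi_3|^2=1/(1+\tau)$. Orthogonality reads $\mathrm{Re}(\bar\psi_3\phi_3)=0$. The maximizers of $-\Phi$ therefore form two disjoint nonempty compact sets, given by $\phi_3=i\psi_3$ and $\phi_3=-i\psi_3$. ∎

## Appendix D: Proof of Lemma 7

By Lemmas 5 and 6, we may assume that $\mathcal V$ has no common eigenvector. In Lemma 4, $k=2$ would force case (ii) with $D=2p$. Hence $\mathcal V$ contains an operator $H$ with simple spectrum. Let $B$ complete $\mathbb I,H$ to a basis, and write it in the eigenbasis of $H$.

*A frustrated triangle.* Suppose that $B_{12}B_{23}B_{13}\ne0$ for some such $H$. The maximizers of $\mathrm{Tr}[UHU^\dagger H]$ are the unitaries $\mathrm{diag}(z_1,z_2,z_3)$. On them,

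$$
-\mathrm{Re}\sum_{i<j}\frac{(U^\dagger BU)_{ij}}{B_{ij}}=\frac{3-|z_1+z_2+z_3|^2}{2}.
$$

This is maximal at exactly two points of the orbit, given by $z\propto(1,e^{\pm2\pi i/3},e^{\mp2\pi i/3})$. Lemma 1(b) gives $\nu(\mathcal V)\ge2$.

*The remaining case is spin one.* Otherwise, for every $H\in\mathcal V$ with simple spectrum, one of these three entries vanishes. Only one does, since there is no common eigenvector. Label the eigenvectors, not necessarily in the order of their eigenvalues $h_i$, so that $B_{13}=0$. First-order perturbation theory for the eigenvectors $e_i(t)$ of $H+tB$ gives

$$
\langle e_1(t)|B|e_3(t)\rangle=tB_{12}B_{23}\left(\frac1{h_1-h_2}+\frac1{h_3-h_2}\right)+O(t^2).
$$

The other two entries stay nonzero for small $t$, so this one must vanish. Therefore $h_1+h_3=2h_2$. In particular, every traceless element of $\mathcal V$ with simple spectrum is singular.

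Take $H=\mathrm{diag}(1,0,-1)$ and $B$ traceless. Then $\det(H+tB)=0$ for all small $t$. The linear term gives $B_{22}=0$. After subtracting a multiple of $H$, the diagonal of $B$ vanishes, and

$$
\det(H+tB)=t^2\big(|B_{12}|^2-|B_{23}|^2\big).
$$

So $|B_{12}|=|B_{23}|$. Up to scaling and the phases of the basis vectors, $H$ and $B$ are the spin-one matrices $J_z$ and $J_x$. A spin rotation turns $\mathcal V$ into $\mathrm{span}\{\mathbb I,J_x,J_y\}$.

*Two peaks for spin one.* Let $S=(J_x+iJ_y)/\sqrt2=|e_1\rangle\langle e_2|+|e_2\rangle\langle e_3|$. The admissible function $\mathrm{Re}\langle e_1|U^\dagger SU|e_2\rangle$ is at most $1$. Equality holds exactly when $Ue_2=(0,c_1,c_2)$ and $Ue_1=(c_1,c_2,0)$ for a unit vector $(c_1,c_2)$. These two columns are orthogonal exactly when $c_1=0$ or $c_2=0$. This gives two disjoint nonempty compact sets of maximizers. ∎

## Appendix E: Proof of Theorem 2

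Choose a three-dimensional subspace $\mathcal W\subset\mathrm{span}\{\mathbb I_d,o_1,\dots,o_M\}$ containing $\mathbb I_d$. By Lemma 2, it suffices to bound $\nu(\mathcal W\otimes\mathbb I_n)$. If $\mathcal W$ can be chosen commutative, Lemma 5 gives $2^n$, which proves the second claim.

Otherwise apply Lemma 4 to $\mathcal W$. In case (i), pass to the noncommutative compression, say to a subspace $E$. Lemma 3(a), applied to $H\otimes\mathbb I_n$, gives $\nu(\mathcal W\otimes\mathbb I_n)\ge\nu(\mathcal W_E\otimes\mathbb I_n)$. The dimension drops at each such step, so we eventually reach case (ii). After tensoring with $\mathbb I_n$, we have the form (4) with $p\ge n$.

Choose distinct small numbers $t_1,\dots,t_p>0$. We remove $p$ vectors, one at a time. Before step $j$, the compressed pair $(H,B)$ consists of $p-j+1$ copies of $(H_0,B_0)$ and a diagonal part. The joint eigenvalues of the diagonal part are those of $(H',B')$, together with the points $y(t_1),\dots,y(t_{j-1})$ from (5).

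The eigenvalue of $H+t_jB$ on $w(t_j)\otimes\mathbb C^{p-j+1}$ is close to $h_1$. All its other eigenvalues are close to one of $h_2,\dots,h_k$. This subspace is therefore the lowest eigenspace, and $\mathcal Z$ acts transitively on its unit vectors. Removing one of them by Lemma 3(b) replaces one copy of $(H_0,B_0)$ by the joint eigenvalue $y(t_j)$. This completes step $j$.

After $p$ steps the pair is diagonal. The first coordinates of the $y(t_j)$ are distinct and close to $h_k$, so they are the $p$ largest eigenvalues of the compressed $H$. Lemma 3(a) splits them off in consecutive triples. Each triple is noncollinear and contributes a factor of at least $2$, by Lemma 5. Hence $\nu\ge2^{\lfloor p/3\rfloor}\ge2^{\lfloor n/3\rfloor}$. ∎

## Appendix F: Proof of Theorem 3

For a pair $H,B$, let $\mathfrak z$ be the space of Hermitian matrices commuting with both. Consider

$$
G(U)=\mathrm{Tr}[U\varrho_1U^\dagger H]+\mathrm{Tr}[U\varrho_2U^\dagger B].\tag{8}
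$$

As in [5], the identity is a critical point exactly when $[\varrho_1,H]+[\varrho_2,B]=0$. The Hessian there is

$$
Q(A)=\frac{d^2}{ds^2}G(e^{isA})\Big|_{s=0}=\mathrm{Tr}\big([A,\varrho_1][A,H]+[A,\varrho_2][A,B]\big).
$$

Every unitary near $\mathbb I$ has the form $Ze^{iA}$, where $Z$ commutes with $H$ and $B$, and $A\in\mathfrak z^\perp$ is small. Also $G(ZU)=G(U)$. So if $\mathbb I$ is critical and $Q$ is negative definite on $\mathfrak z^\perp$, then $\mathbb I$ is a local maximum.

*Part (a).* Let $\mathcal P$ be the compact set of orthonormal pairs $(H,B)$ of traceless Hermitian $d\times d$ matrices. For $\gamma>0$, let $\mathcal P_\gamma$ consist of the pairs for which (8) has a trapping region $\Omega$ with

$$
\max G-\max_{\overline\Omega}G>\gamma,
$$

for some Hermitian $\varrho_1,\varrho_2$ with $\|\varrho_1\|_2+\|\varrho_2\|_2<1$. These sets are open, and they grow as $\gamma$ decreases. By Theorem 1 they cover $\mathcal P$. Hence $\mathcal P=\mathcal P_\gamma$ for some $\gamma=\gamma(d)>0$.

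Choose $(H,B)\in\mathcal P$ inside $\mathrm{span}\{\mathbb I_d,o_1,\dots,o_M\}$, with corresponding $\varrho_1,\varrho_2$. Almost every linear function on a submanifold of Euclidean space has only nondegenerate critical points [15]. We may therefore perturb $\varrho_1,\varrho_2$ so that this holds on the orbit of $(H,B)$, keeping all the strict inequalities. Let $U_0$ maximize $G$ on $\overline\Omega$. Replacing $\varrho_j$ by $U_0\varrho_jU_0^\dagger$, we may assume $U_0=\mathbb I$. Then $Q$ is negative definite on $\mathfrak z^\perp$.

Let $G_n$ be (8) with all four matrices tensored with $\mathbb I_n$. The identity is still critical. Expand $A=\sum_aA_a\otimes T_a$ in an orthonormal basis $T_a$ of the Hermitian $n\times n$ matrices. The new Hessian is $\sum_aQ(A_a)$, and $A$ is orthogonal to the new commutant exactly when every $A_a$ lies in $\mathfrak z^\perp$. Hence $\mathbb I$ is a local maximum of $G_n$.

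Since $G_n(U\otimes\mathbb I_n)=nG(U)$, this local maximum is more than $n\gamma$ below the global one. The Cauchy–Schwarz inequality gives $|G_n|\le n$. The depth is therefore at least $c_d=\gamma/2$.

*Part (b).* The idea comes from the classical example of a planar rotation, which can be monotone without being cyclically monotone [16]. Diagonalize $H$ and $B$ on $\mathbb C^D$, with joint eigenvalues $y_j=(h_j,b_j)$ for $1\le j\le D$. Define

$$
G_\epsilon(U)=\sum_{j,k}|U_{jk}|^2\big(h_jb_k-b_jh_k-\epsilon|y_j-y_k|^2\big).
$$

Up to a constant, this is (8) with $\varrho_1=B+2\epsilon H$ and $\varrho_2=-H+2\epsilon B$. For Hermitian $A$ we have $|A_{jk}|=|A_{kj}|$, so the antisymmetric terms cancel at second order:

$$
G_\epsilon(e^{iA})=-\epsilon\sum_{j,k}|y_j-y_k|^2|A_{jk}|^2+O(\|A\|^3).
$$

For $\epsilon>0$ the quadratic term is negative definite on $\mathfrak z^\perp$. So $\mathbb I$ is a local maximum, with value $0$.

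At $\epsilon=0$ we have $G_0(U^\dagger)=-G_0(U)$. On a cyclic permutation of three noncollinear points $y_j$, the value of $G_0$ is twice the signed area of their triangle. Hence $\max G_0=-\min G_0>0$. For small $\epsilon>0$ the identity is therefore an FT, and its depth tends to $1/2$ as $\epsilon\to0$.

In both parts, (3) supplies the states. ∎
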